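# ADAPTIVE BAYESIAN ESTIMATION WITH A RESCALED GAUSSIAN FIELD: A SHORT PROOF BY CHEBYSHEV COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

The adaptation results of van der Vaart and van Zanten (2009) rest on three bounds for a stationary Gaussian field, rescaled by a Gamma-type variable, whose spectral density has an exponential moment. We derive all three from one variance estimate for the Chebyshev coefficients of the field. The proof uses neither Gaussian isoperimetry nor the entropy of reproducing kernel Hilbert spaces. It needs the same lower bounds on the spectral density as the original proof, and likewise gives the rates up to constant factors. It does not need the spectral density to be monotone.

**1. Introduction.** An $\alpha$-smooth function of $d$ variables can be recovered from $n$ noisy observations at the rate $n^{-\alpha/(2\alpha+d)}$. Since $\alpha$ is rarely known, a Bayesian would like one prior that comes close to this rate for every $\alpha$. Van der Vaart and van Zanten [20], building on their study [18] of deterministic scaling, showed that a very simple prior does so up to a logarithmic factor. It is the law of $t\mapsto W_{At}$, where $W$ is the squared exponential field and $A^d$ is an independent Gamma variable.

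Their central result, Theorem 3.1 of [20], says that such a prior gives enough mass to a uniform ball around the true function, and nearly all its mass to a set of small entropy, called a sieve. Its proof begins with the entropy of the unit ball of the reproducing kernel Hilbert space at a fixed scale. This is converted into a small-ball estimate by the methods of [11] and [14], whose proofs have to be retraced to find the dependence on the scale. Borell's inequality [3] then gives a sieve for each scale. These sieves are merged through a nesting property, which requires a monotone spectral density, and small scales are treated separately. The later accounts and extensions known to us, such as [2], [9] and [16], also work through the reproducing kernel Hilbert space.

In this paper the sieve comes first. It is a box in the space of Chebyshev coefficients, and a single box serves all scales below a given one. Its probability is bounded by a union bound and its entropy by rounding the coefficients. The small-ball estimate is then a consequence: two independent copies of the field fall in the same cell of the box with appreciable probability, and their difference is, in law, a multiple of the field.

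The ingredients are classical. The decay of Chebyshev coefficients of analytic functions goes back to Bernstein (see [17], Chapter 8), and bounding entropy by rounding coefficients is the method of [10]. Sieves defined by explicit bounds on the paths were used to prove consistency in [6]. Polynomial expansions appear in small-ball estimates for smooth processes in [13] and [21]. The link between finite approximation of a Gaussian measure and its small balls is known from quantization [4]. As in [20], we move the center of the ball by the inequality of [12], whose short proof is included, and approximate the true function by a frequency cutoff. Our contribution is the box that is uniform in the scale, and the deduction of the whole theorem from it.

Section 2 records the statistical consequences. Section 3 states the main theorem and compares it with the wording in [20]. Sections 4 and 5 contain the complete proof. Section 6, which the proof does not use, shows that two small amendments to the printed theorem are unavoidable.

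1.1. *Notation.* We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, and $\|\cdot\|_\infty$ for the norm of $C[0,1]^d$. The least number of balls of radius $\varepsilon$ that cover $B$ is $N(\varepsilon,B,\|\cdot\|_\infty)$. The sign $\lesssim$ denotes inequality up to a constant factor.

Let $\underline\alpha$ be the largest integer less than $\alpha$. A function is in $C^\alpha[0,1]^d$ if it is $\underline\alpha$ times differentiable and its derivatives of that order are Hölder continuous with exponent $\alpha-\underline\alpha$. With $\hat w(\lambda)=(2\pi)^{-d}\int e^{i(\lambda,t)}w(t)\,dt$ and $\gamma,r>0$, the class $\mathcal A^{\gamma,r}(\mathbb R^d)$ consists of the continuous real functions $w$ with $\int e^{\gamma\|\lambda\|^r}|\hat w(\lambda)|^2\,d\lambda<\infty$.

**2. Main results.** In this section $W$ is the centered Gaussian field with covariance $\exp(-\|s-t\|^2)$, and $A^d$ is an independent Gamma variable. The parameter $w\in C[0,1]^d$ receives the law of $t\mapsto W_{At}$ as its prior. Its true value $w_0$ is assumed either to lie in $C^\alpha[0,1]^d$ or to extend to an element of $\mathcal A^{\gamma,r}(\mathbb R^d)$. In these two cases put, respectively,

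$$\zeta_n=n^{-\alpha/(2\alpha+d)}(\log n)^{(d+1)(4\alpha+d)/(4\alpha+2d)},\qquad \zeta_n=n^{-1/2}(\log n)^{d+1+(d/2)(1/r-1/2)_+}.$$

Contraction at rate $\zeta_n$ means that, for large $M$, the posterior mass at distance at least $M\zeta_n$ from the truth tends to zero in probability under the true distribution.

2.1. *Density estimation.* The data are $n$ independent draws from the density on $[0,1]^d$ proportional to $e^{w}$.

THEOREM 2.1. *The posterior of the density contracts at rate $\zeta_n$ in Hellinger distance.*

2.2. *Fixed design regression.* The data are independent variables $Y_i\sim N(w(t_i),\sigma^2)$, for given $t_1,\dots,t_n\in[0,1]^d$. The true value $\sigma_0$ is either known or lies in a given compact subinterval of $(0,\infty)$. In the latter case $\sigma$ has an independent prior on that interval, with density bounded away from zero.

THEOREM 2.2. *The posterior contracts at rate $\zeta_n$ for the distance $(n^{-1}\sum_i(w-w_0)^2(t_i))^{1/2}+|\sigma-\sigma_0|$.*

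2.3. *Classification.* The data are $n$ independent copies of $(X,Y)$, where $X$ has law $G$ on $[0,1]^d$, $Y$ is binary and $P(Y=1\mid X)=\Psi(w(X))$. The link $\Psi$ is logistic or probit.

THEOREM 2.3. *The posterior of $\Psi(w)$ contracts at rate $\zeta_n$ in $L_2(G)$.*

For $r<2$ the second rate is slightly better than the one in [20]. The first is exactly the rate that Theorem 3.1 of [20] yields; compare also Theorem 3.1 of [16]. Section 2 of [20] prints its logarithmic exponent without the factor $d+1$. That smaller exponent does not follow from the argument given there, and we do not claim it.

**3. Rescaled Gaussian fields.** From now on $W=(W_t:t\in\mathbb R^d)$ is any centered real Gaussian field with

$$EW_sW_t=\int e^{-i(\lambda,s-t)}f(\lambda)\,d\lambda,\tag{3.1}$$

where the spectral density $f$ is not almost everywhere zero and, for some $\delta>0$,

$$V:=\int e^{\delta\|\lambda\|}f(\lambda)\,d\lambda<\infty.\tag{3.2}$$

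We may assume that $\delta\le1$. We take a continuous version of $W$ and, for $a>0$, write

$$W^a=(W_{at}:t\in[0,1]^d).\tag{3.3}$$

The positive variable $A$ is independent of $W$. It has a density $g$ such that, for all large $a$,

$$C_1a^p\exp(-D_1a^d\log^qa)\le g(a)\le C_2a^p\exp(-D_2a^d\log^qa),\tag{3.4}$$

with $C_1,C_2,D_1,D_2>0$ and $p,q\ge0$. The three bounds to be proved, for suitable Borel sets $B_n\subset C[0,1]^d$, are

$$P(\|W^A-w_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2},\tag{3.5}$$

$$P(W^A\notin B_n)\le e^{-4n\varepsilon_n^2},\tag{3.6}$$

$$\log N(\bar\varepsilon_n,B_n,\|\cdot\|_\infty)\le n\bar\varepsilon_n^2.\tag{3.7}$$

THEOREM 3.1. *Assume (3.1), (3.2) and (3.4). In each of the following cases, and for every sufficiently large constant $K$, there are closed sets $B_n$ such that (3.5)–(3.7) hold for all large $n$.*

(i) *The density $f$ is bounded away from zero near the origin, $w_0\in C^\alpha[0,1]^d$ with $\alpha>0$, and*

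$$\varepsilon_n=Kn^{-\alpha/(2\alpha+d)}(\log n)^{((d+1)\vee q)/(2+d/\alpha)},\qquad \bar\varepsilon_n=K\varepsilon_n(\log n)^{(d+1-q)/2}.$$

(ii) *The density satisfies $f(\lambda)\ge C_3\exp(-D_3\|\lambda\|^\nu)$ with $C_3,D_3,\nu>0$, the function $w_0$ extends to an element of $\mathcal A^{\gamma,r}(\mathbb R^d)$, and, for a fixed $\tau\ge(1/r-1/\nu)_+$,*

$$\varepsilon_n=Kn^{-1/2}(\log n)^{(d+1+d\tau)/2},\qquad \bar\varepsilon_n=K\varepsilon_n(\log n)^{(d+1)/2}.$$

*The same is true with any other constant in place of the number 4 in (3.6).*

Theorem 3.1 of [20] has the exponents of (i), and those of (ii) with $\tau=0$ if $r\ge\nu$ and $\tau=1/r$ if $r<\nu$. It also assumes that $f$ decreases along rays, which we do not need. Our wording makes explicit two features of the proof in [20] that its statement omits.

First, that proof uses the lower bound on $f$ in (i), through Lemma 4.3 of [20]. Monotonicity along rays implies this bound if $d=1$, if $f$ is isotropic, or if $f$ is continuous at zero, but not in general. Second, that proof obtains both $\varepsilon_n$ and $\bar\varepsilon_n$ up to large constant factors, whereas the statement displays only one such factor in each case. Section 6 shows that neither amendment can be dropped.

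The passage from Theorem 3.1 to Section 2 is the same as in [20], by the following general fact. Suppose that $\varepsilon_n\le\bar\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, and that a prior on $C[0,1]^d$ satisfies (3.5)–(3.7), with a sufficiently large constant in (3.6). Then in each of the three models the posterior contracts at rate $\bar\varepsilon_n$. This combines the contraction theorems of [5], [7] (Theorem 2.1) and [8] with the comparisons of statistical distances to $\|\cdot\|_\infty$ in Section 3 of [19]. Theorems 2.1–2.3 are the case $q=0$, $\nu=2$, $\tau=(1/r-1/2)_+$.

**4. Auxiliary results.** For $\theta\in\mathbb C^d$ let $x(\theta)$ have coordinates $(1+\cos\theta_j)/2$. The Chebyshev coefficients of a continuous function $w$ on $[0,1]^d$ are the Fourier coefficients of $w\circ x$:

$$c_k(w)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}w(x(\theta))e^{-i(k,\theta)}\,d\theta,\qquad k\in\mathbb Z^d.$$

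They are continuous linear functionals of $w$, and are real for real $w$ because $x$ is even. If they are absolutely summable, then $w\circ x$ is the sum of its Fourier series. Since $x$ maps $\mathbb R^d$ onto the cube, we always have

$$\|w\|_\infty\le\sum_k|c_k(w)|.\tag{4.1}$$

The first lemma is the estimate on which the proof is built.

LEMMA 4.1. *Let $R\ge1$ and $\eta=\delta/(2R)$. For $0<a\le R$, the centered Gaussian variable $c_k(W^a)$ has variance at most $Ve^{-2\eta\|k\|}$.*

PROOF. Put $e_\lambda(t)=e^{-i(\lambda,t)}$. By (3.1) and Fubini's theorem the variance is $\int|c_k(e_{a\lambda})|^2f(\lambda)\,d\lambda$. The integrand defining $c_k(e_{a\lambda})$ is entire and $2\pi$-periodic in each $\theta_j$. By Cauchy's theorem we may therefore replace $\theta$ by $\theta-i\eta u$, where $u=k/\|k\|$ (and $u=0$ if $k=0$). The $j$th coordinate of $\operatorname{Im}x(\theta-i\eta u)$ has modulus at most $\frac12\sinh(\eta|u_j|)\le\eta|u_j|$. Hence

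$$|c_k(e_{a\lambda})|\le e^{a\eta\|\lambda\|}e^{-\eta\|k\|}\le e^{\delta\|\lambda\|/2}e^{-\eta\|k\|}.$$

Square this and integrate against $f$. □

The sieve is the closed set

$$B(n,R)=\{w\in C[0,1]^d:\ |c_k(w)|\le ne^{-\eta\|k\|/2}\text{ for all }k\in\mathbb Z^d\},\qquad \eta=\frac{\delta}{2R}.$$

LEMMA 4.2. *There are constants $C$ and $n_0$, depending only on $d$, $\delta$ and $V$, such that for $n\ge n_0$ and $1\le R\le n$:*

(a) *$P(W^a\notin B(n,R))\le e^{-n}$ for every $0<a\le R$;*

(b) *$B(n,R)$ has a partition into at most $\exp(CR^d(\log n)^{d+1})$ Borel sets of diameter at most $1/n$.*

PROOF. (a) Note that $n^2e^{\eta\|k\|}\ge n^2+n\delta\|k\|/2$. By Lemma 4.1 and the Gaussian tail bound, the probability is at most

$$\sum_k2\exp\Bigl(-\frac{n^2e^{\eta\|k\|}}{2V}\Bigr)\le2e^{-n^2/(2V)}\sum_ke^{-n\delta\|k\|/(4V)},$$

which is less than $e^{-n}$ for large $n$.

(b) Let $m=4(d+3)\eta^{-1}\log n$. Every $w\in B(n,R)$ satisfies

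$$\sum_{\|k\|>m}|c_k(w)|\le ne^{-\eta m/4}\sum_ke^{-\eta\|k\|/4}\lesssim n^{-d-2}R^d\le n^{-2}.$$

There are $J\lesssim(R\log n)^d$ indices with $\|k\|\le m$. Cut $[-n,n]$ into $4n^2J$ intervals of length $1/(2nJ)$, and classify the members of $B(n,R)$ by the intervals that contain these $J$ coefficients. By (4.1), two functions in the same class are at distance at most $1/(2n)+O(n^{-2})\le1/n$. The logarithm of the number of classes is at most $J\log(4n^2J)\lesssim R^d(\log n)^{d+1}$. □

The same partition bounds the probabilities of balls from below. For an integrable function $\psi:\mathbb R^d\to\mathbb C$ define, with $0/0=0$,

$$h_\psi(t)=\operatorname{Re}\int e^{-i(\lambda,t)}\psi(\lambda)\,d\lambda,\qquad I_a(\psi)=a^d\int\frac{|\psi(\lambda)|^2}{f(\lambda/a)}\,d\lambda.$$

LEMMA 4.3. *For $n\ge n_0$ and $1\le a\le n$,*

$$P(\|W^a-h_\psi\|_\infty\le1/n)\ge\tfrac14\exp\bigl(-Ca^d(\log n)^{d+1}-\tfrac12I_a(\psi)\bigr).$$

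PROOF. Let $S_1,\dots,S_N$ be the partition of $B(n,a)$ from Lemma 4.2, and let $\tilde W^a$ be an independent copy of $W^a$. Since $W^a-\tilde W^a$ has the law of $\sqrt2\,W^a$, the event $F=\{\|W^a\|_\infty\le1/n\}$ satisfies

$$P(F)\ge P(\|W^a-\tilde W^a\|_\infty\le1/n)\ge\sum_{j=1}^NP(W^a\in S_j)^2\ge\frac{P(W^a\in B(n,a))^2}{N}\ge\frac1{4N}.$$

This is the assertion for $\psi=0$.

To move the center we use the Cameron–Martin argument, assuming as we may that $I_a(\psi)<\infty$. The spectral density of $W^a$ is $a^{-d}f(\lambda/a)$. So for finitely many $\beta_j\in\mathbb R$ and $t_j\in[0,1]^d$, the Cauchy–Schwarz inequality gives

$$\Bigl(\sum_j\beta_jh_\psi(t_j)\Bigr)^2\le I_a(\psi)\,E\Bigl(\sum_j\beta_jW^a_{t_j}\Bigr)^2.$$

By the Riesz representation theorem, the closed linear span of the variables $W^a_t$ contains a variable $Z$ with $EZW^a_t=h_\psi(t)$ for all $t$ and $EZ^2\le I_a(\psi)$. Weighting $P$ by $\exp(-Z-EZ^2/2)$ turns the law of $W^a$ into that of $W^a-h_\psi$, as one sees from the Laplace transforms of the finite-dimensional distributions. The pair $(Z,W^a)$ has a symmetric law, so

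$$P(\|W^a-h_\psi\|_\infty\le1/n)=e^{-EZ^2/2}E(e^{-Z}1_F)=e^{-EZ^2/2}E(1_F\cosh Z)\ge e^{-I_a(\psi)/2}P(F).\quad\square$$

It remains to approximate $w_0$, which is done by removing its high frequencies.

LEMMA 4.4. (i) *Let $w_0\in C^\alpha[0,1]^d$, and let $f(\lambda)\ge f_*>0$ for $\|\lambda\|\le\rho$. For every $a>0$ there is a $\psi$ with $\|h_\psi-w_0\|_\infty\lesssim(\rho a)^{-\alpha}$ and $I_a(\psi)\lesssim a^d/f_*$. The implied constants depend only on $w_0$, $\alpha$ and $d$.*

(ii) *Let $w_0$ and $f$ be as in Theorem 3.1(ii). If $b\ge1$ and $a^\nu\ge(D_3/\gamma)b^{(\nu-r)_+}$, there is a $\psi$ with $\|h_\psi-w_0\|_\infty\lesssim e^{-\gamma b^r/4}$ and $I_a(\psi)\lesssim a^d$. The implied constants do not depend on $a$ or $b$.*

PROOF. (i) Every element of $C^\alpha[0,1]^d$ has a compactly supported $C^\alpha$ extension to $\mathbb R^d$ ([15], Chapter VI). Extend $w_0$ in this way. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals 1 near the origin and vanishes outside the unit ball. Put $b=\rho a$ and $\psi(\lambda)=\chi(\lambda/b)\hat w_0(\lambda)$. Then $I_a(\psi)\le a^d\int|\hat w_0|^2/f_*$ and

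$$h_\psi(t)=\int\hat\chi(s)\,w_0(t-s/b)\,ds.$$

The rapidly decreasing kernel $\hat\chi$ has integral 1, and all its moments of positive order vanish. Taylor's formula for $w_0$ at $t$ therefore gives $|h_\psi(t)-w_0(t)|\lesssim b^{-\alpha}\int\|s\|^\alpha|\hat\chi(s)|\,ds$.

(ii) Take $\psi=\hat w_0\,1_{\{\|\lambda\|\le b\}}$. By Fourier inversion,

$$\|h_\psi-w_0\|_\infty\le e^{-\gamma b^r/4}\int e^{\gamma\|\lambda\|^r/4}|\hat w_0(\lambda)|\,d\lambda,$$

and the integral is finite by the Cauchy–Schwarz inequality. For $\|\lambda\|\le b$ we have $\|\lambda\|^\nu\le b^{(\nu-r)_+}(1+\|\lambda\|^r)$, and hence $f(\lambda/a)\ge C_3e^{-\gamma(1+\|\lambda\|^r)}$. Thus $I_a(\psi)\lesssim a^d\int e^{\gamma\|\lambda\|^r}|\hat w_0(\lambda)|^2\,d\lambda$. □

**5. Proof of Theorem 3.1.** By (3.4) there is an $a_0\ge e$ such that, for $a\ge a_0$,

$$P(a\le A\le2a)\ge\exp(-2^{d+q}D_1a^d\log^qa),\qquad P(A>a)\le\exp(-\tfrac12D_2a^d\log^qa).\tag{5.1}$$

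The first bound follows by minimizing the lower bound for $g$ over $[a,2a]$. For the second, take half of the exponent outside the integral over $(a,\infty)$; the integral that remains tends to zero as $a\to\infty$.

Suppose that $a_0\le a_n\le n/2$, and that for each $a\in[a_n,2a_n]$ there is a $\psi$ with $\|h_\psi-w_0\|_\infty\le\varepsilon_n-1/n$ and $I_a(\psi)\lesssim a^d$. Conditioning on $A$ and applying Lemma 4.3 and (5.1), we find for large $n$ that

$$-\log P(\|W^A-w_0\|_\infty\le\varepsilon_n)\le C'a_n^d\bigl((\log n)^{d+1}+\log^qa_n\bigr),\tag{5.2}$$

where $C'$ depends only on the laws of $W$ and $A$.

Next let $B_n=B(n,R_n)$ with $a_0\le R_n\le n$. In both cases of the theorem $\bar\varepsilon_n\ge1/n$ eventually, so Lemma 4.2 and (5.1) give

$$P(W^A\notin B_n)\le\exp(-\tfrac12D_2R_n^d\log^qR_n)+e^{-n},\tag{5.3}$$

$$\log N(\bar\varepsilon_n,B_n,\|\cdot\|_\infty)\le CR_n^d(\log n)^{d+1}.\tag{5.4}$$

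We now choose $a_n$ and $R_n$. In both cases $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, and the choices lie in the permitted ranges for large $n$.

5.1. *Hölder smoothness.* Put $\bar q=(d+1)\vee q$ and $a_n=(n/(\log n)^{\bar q})^{1/(2\alpha+d)}$. Then

$$\varepsilon_n=Ka_n^{-\alpha},\qquad n\varepsilon_n^2=K^2a_n^d(\log n)^{\bar q}.$$

For large $K$, Lemma 4.4(i) supplies the functions $\psi$ needed for (5.2), and the right side of (5.2) is at most $n\varepsilon_n^2$. This proves (3.5).

Take $R_n^d=Ln\varepsilon_n^2/(\log n)^q$ with $L=10(2\alpha+d)^q/D_2$. Since $\log R_n\sim(\log n)/(2\alpha+d)$, the first exponent in (5.3) is asymptotic to $-5n\varepsilon_n^2$, which gives (3.6). The right side of (5.4) equals $CLn\bar\varepsilon_n^2/K^2$, which gives (3.7) once $K^2\ge CL$.

5.2. *Infinite smoothness.* Put $b=(4\gamma^{-1}\log n)^{1/r}$ and $a_n=M(\log n)^\tau$. Because $\tau\nu\ge(\nu-r)_+/r$, we can fix $M\ge a_0$ so that Lemma 4.4(ii) applies to every $a\ge a_n$. The approximation error is $O(1/n)$, so (5.2) holds. Its right side is eventually at most $2C'M^d(\log n)^{d+1+d\tau}$, which proves (3.5) for large $K$.

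Take $R_n^d=Ln\varepsilon_n^2$ with $L=10/D_2$. Then (5.3) gives (3.6), and (5.4) gives (3.7) once $K^2\ge CL$.

In either case, increasing $L$ gives (3.6) with any constant in place of 4. □

**6. Remarks on the statement.** The three examples below satisfy the hypotheses of Theorem 3.1 as printed in [20]. They justify the amendments described in Section 3.

The first two share a calculation. Let $d=2$, $0<\alpha<1$, and let $w_0(t)=\sum_{j\ge1}2^{-j\alpha}\cos(2^jt_1)$, a Weierstrass function in $C^\alpha[0,1]^2$. With $\varepsilon_n$ as in (i), let $b$ be the largest power of 2 such that $b^{-\alpha}\ge4\varepsilon_n$, and put $v=(b,0)$. Fix a smooth probability density $\varphi$ with compact support in $(0,1)^2$, and define

$$\Phi(\lambda)=\int e^{-i(\lambda,t)}\varphi(t)\,dt,\qquad Tw=\int w(t)e^{i(v,t)}\varphi(t)\,dt.$$

Then $|Tw|\le\|w\|_\infty$, and the rapid decay of $\Phi$ gives $Tw_0=b^{-\alpha}/2+O(b^{-m})$ for every $m$. For large $n$, the event $\|W^a-w_0\|_\infty\le\varepsilon_n$ thus forces $|TW^a|\ge b^{-\alpha}/5$. Since $b$ exceeds a positive power of $n$, the Gaussian tail bound shows that this event eventually has probability at most $e^{-n}$ throughout any range of $a$ on which, uniformly,

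$$E|TW^a|^2=\int|\Phi(a\lambda-v)|^2f(\lambda)\,d\lambda=O(b^{-m})\quad\text{for every }m.\tag{6.1}$$

6.1. *The lower bound near the origin.* Let $f(\lambda)=\exp(-\|\lambda\|-\|\lambda\|/|\lambda_2|)$, with the value $e^{-\|\lambda\|}$ on the line $\lambda_2=0$. This density satisfies (3.2) and decreases strictly along every ray. If $b\ge4$ and $\|a\lambda-v\|\le\sqrt b$, then $\|\lambda\|\ge|\lambda_2|\sqrt b/2$. These $\lambda$ contribute $O(e^{-\sqrt b/2})$ to the integral in (6.1), and the others are controlled by the decay of $\Phi$. Hence (6.1) holds uniformly in $a>0$, and (3.5) fails for every $K$.

6.2. *The constant in $\varepsilon_n$ in case* (i). Let $f$ be the indicator of the unit disc, let $q=3$, and take $K=1$ in $\varepsilon_n$. Now (6.1) holds uniformly in $a\le b/2$. By (5.1), the left side of (3.5) is at most $e^{-n}+P(A>b/2)\le e^{-n}+\exp(-cD_2n\varepsilon_n^2)$, with $c>0$ depending only on $\alpha$. So (3.5) fails if $D_2>1/c$.

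This constant can be omitted when $f$ is bounded away from zero on every ball, as it is for the squared exponential field. In Section 5.1, replace $a_n$ by a small multiple of itself, and then take $\rho$ large in Lemma 4.4(i).

6.3. *The constant in $\bar\varepsilon_n$ in case* (ii). Let $d=1$, $f(\lambda)=e^{-|\lambda|}$, $w_0=0$, and let $A$ be exponential with mean 20. Take $\varepsilon_n=Kn^{-1/2}\log n$, for any $K$, and $\bar\varepsilon_n=\varepsilon_n\log n$.

We use Tsirelson's method, as described in [1]. With $\ell=\frac12\log n$, the process $W$ is in law a sum of two independent processes, the first of which has spectral density $e^{-\ell}1_{[-\ell,\ell]}$. The values of the first at the multiples of $\pi/\ell$ are independent, with variance $n^{-1/2}\log n$. Conditioning on the second shows that, for large $n$, $W^a$ lies in any given ball of radius $\bar\varepsilon_n$ with probability at most

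$$(n^{1/4}\bar\varepsilon_n)^{a\ell/\pi}\le\exp\bigl(-a(\log n)^2/30\bigr).$$

The event $A>60n\varepsilon_n^2$ has probability $e^{-3n\varepsilon_n^2}$. So (3.6) implies that, given this event, $W^A\in B_n$ with probability at least $1/2$. It follows that $N(\bar\varepsilon_n,B_n,\|\cdot\|_\infty)\ge\frac12\exp(2n\bar\varepsilon_n^2)$, and (3.7) fails.
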